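\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{\bf An elementary proof of Bayes factor consistency for colored graphical Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Gao and Massam showed that the Bayes factor under the colored $G$-Wishart prior selects the true colored graph with probability tending to one. We give a short, self-contained proof of their theorem. The Gaussian likelihoods at two precision matrices and at their midpoint satisfy an exact identity from which the data cancel. Applied twice, it bounds the posterior odds of any wrong graph by $C\Lambda^3/\sqrt n$, where $\Lambda$ is the maximized likelihood ratio of the saturated model against the true distribution. One application of Markov's inequality then finishes the proof. No Laplace approximation, constrained estimator or limit theorem is used.
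\end{abstract}

\noindent{\it Keywords:} Colored $G$-Wishart distribution; Likelihood ratio; Model selection consistency

\section{Introduction}

A graphical Gaussian model describes conditional independence through zeros of the precision matrix. The colored models of \citet{Hoj08} also require prescribed entries of this matrix to be equal. \citet{Li20} proposed a Bayesian search among such models. Their main theoretical result, Theorem 5.1, says that the true colored graph has a larger posterior probability than any competitor, with probability tending to one.

Several routes lead to results of this kind. The classical one expands each marginal likelihood around a maximizer within the model \citep{Schwarz78,Haughton88}; see \citet{Chib16} for a survey. \citet{Li20} take this route. They combine the Laplace approximation with a theorem comparing the posterior mode and the maximum likelihood estimator. They then use misspecified likelihood theory \citep{White82} for underfitting graphs and the chi-squared limit of the likelihood ratio for overfitting graphs. For log-concave likelihoods, the shortest treatment of the Laplace step that we know is in \citet[Section 4B]{Hjort93}. It uses the asymptotics of the estimator, locally uniform convergence of random convex functions and a stochastic dominated convergence theorem. The maximized likelihoods of the two models must still be compared afterwards.

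A second route compares the prior masses of small neighborhoods of the truth \citep{Ghosal08,Yang17}. There the random likelihood integrals are controlled by tests and by estimates on Kullback--Leibler neighborhoods. A third route uses explicit marginal likelihoods, as \citet{Niu19} and \citet{Lee20} do for uncolored decomposable graphs. For colored graphs, such formulas are known only in special classes \citep{Massam18,Chojecki26}. Finally, the martingale argument of \citet{Doob49} is short, but it gives consistency only outside an unspecified null set of parameters.

In this paper, we prove the theorem at every true parameter by taking the randomness out of the integrals. Let $R(\bH)$ be the likelihood ratio of the precision matrix $\bK_T+\bH$ against the true matrix $\bK_T$. The data enter $\log R(\bH)$ only through a term linear in $\bH$, so
\[
R(\bH)R(-\bH)\qquad\text{and}\qquad R(\bH)/R(\bH/2)^2
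\]
do not depend on the data. Replacing $R(-\bH)$ and $R(\bH/2)$ by $\Lambda=\sup R$ bounds $R(\bH)$ from below and from above by nonrandom functions times powers of $\Lambda$. These bounds do not involve the graph. Underfitting and overfitting are therefore both settled by the single statistic $\Lambda$, which has a closed form.

The ingredients have precedents. The cancellation is the one used to compute the affinity of \citet{Bhat43} in an exponential family. Bounding a power of the likelihood ratio by its maximum inside a posterior integral is a device of \citet{Walker01}. The volume factor $n^{-d/2}$ for a model of dimension $d$ is the familiar one of \citet{Schwarz78}. Our contribution is to combine them into an inequality, valid data set by data set, that replaces the asymptotic theory described above.

Section 2 fixes the notation. Section 3 states the inequality and the consistency theorem, and Section 4 records some extensions. Both proofs are in the Appendix.

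\section{Preliminaries and notation}

A colored graph $G$ on $\{1,\ldots,p\}$ is an undirected graph with a partition of its vertices and a partition of its edges into color classes. Let $L_G$ be the linear space of symmetric $p\times p$ matrices that vanish at the off-diagonal non-edges and are constant on each color class, a vertex $i$ being identified with the position $(i,i)$. Its dimension $d_G$ is the number of color classes. Let $P_G$ be the cone of positive definite matrices in $L_G$.

The data $\bX=(x^1,\ldots,x^n)$ are independent observations from $N_p(0,\bK_T^{-1})$, where $p$ and $\bK_T$ are fixed. We write $p_T$ for probabilities under this law. With $\bS=\sum_{k=1}^n x^k(x^k)^\top$ and the trace inner product $\langle\cdot,\cdot\rangle$, the likelihood is
\[
p(\bX|\bK)=(2\pi)^{-np/2}|\bK|^{n/2}\exp\{-\tfrac12\langle\bK,\bS\rangle\}.
\]
Each graph under consideration has a fixed prior probability $p(G)>0$. Given $G$, the precision matrix has the colored $G$-Wishart density \citep{Massam18}
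\[
p(\bK|G)=\frac{1}{I_G(\delta,\bD)}|\bK|^{(\delta-2)/2}\exp\{-\tfrac12\langle\bK,\bD\rangle\},\qquad \bK\in P_G,
\]
with respect to Lebesgue measure on $L_G$. Here $\delta>0$, $\bD$ is positive definite, and the normalizing constant is finite, as it must be for the prior to be defined. We use only that $p(\cdot|G)$ is a continuous, positive probability density on $P_G$.

For symmetric $\bH$ such that $\bK_T+\bH$ is positive definite, put
\[
R(\bH)=\frac{p(\bX|\bK_T+\bH)}{p(\bX|\bK_T)},\qquad \Lambda=\sup_{\bH}R(\bH).
\]
The supremum is over all such $\bH$, with no graph constraint. By Bayes' formula,
\begin{equation}\label{post}
p(G|\bX)\propto p(G)\,m_G,\qquad m_G=\int_{P_G}R(\bK-\bK_T)\,p(\bK|G)\,d\bK.
\end{equation}

\section{Model selection consistency}

The true graph $G_T$ is the colored graph of $\bK_T$. Its edges are the nonzero off-diagonal entries, and two vertices, or two edges, share a color exactly when their entries are equal. This is the only meaning of ``true'' for which consistency can hold, since by Theorem \ref{cons} this graph beats every other graph whose model contains $\bK_T$.

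Call a competitor $G_s\neq G_T$ \emph{overfitting} if $\bK_T\in P_{G_s}$, and \emph{underfitting} otherwise. An overfitting graph satisfies
\begin{equation}\label{dim}
d_{G_s}\geq d_{G_T}+1.
\end{equation}
Indeed, $\bK_T$ vanishes on the non-edges of $G_s$, so these are non-edges of $G_T$. It is also constant on each color class of $G_s$, so each such class lies in one color class of $G_T$ or consists of non-edges of $G_T$. Hence $L_{G_T}\subseteq L_{G_s}$. The inclusion is strict, because $G$ can be recovered from $L_G$ by noting which entries vanish, and which agree, throughout $L_G$.

The first theorem makes no assumption on how the data were generated.

\begin{theorem}\label{ineq}
Let $G_s\neq G_T$. There are constants $c,C>0$, independent of $n$ and $\bX$, such that for every $n\geq2$ and every data set with $\Lambda<\infty$,
\[
\frac{p(G_s|\bX)}{p(G_T|\bX)}\leq C\Lambda^3\times
\begin{cases}
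e^{-cn}&\text{if $G_s$ is underfitting,}\\
n^{-(d_{G_s}-d_{G_T})/2}&\text{if $G_s$ is overfitting.}
\end{cases}
\]
\end{theorem}

By \eqref{dim}, the bound is at most a constant times $\Lambda^3/\sqrt n$ in both cases. A variance computation shows that $\Lambda$ is bounded in probability, and this gives Theorem 5.1 of \citet{Li20}.

\begin{theorem}\label{cons}
For any finite number of vertices and any colored graph $G_s\neq G_T$,
\[
\lim_{n\to\infty}p_T\Big(p(G_T|\bX)>p(G_s|\bX)\Big)=1.
\]
Moreover, $p(G_T|\bX)\to1$ in probability.
\end{theorem}

\section{Concluding remarks}

The comparison of any competitor with the true graph reduces to one statistic of the saturated model. Conjugacy plays no part, so both theorems hold for arbitrary continuous, positive prior densities on the cones $P_G$. Normality of the data is used only to compute the mean of the variable $Q$ in the Appendix. That mean is finite and independent of $n$ for any independent, identically distributed observations with mean zero, covariance $\bK_T^{-1}$ and finite fourth moments. Theorem \ref{cons} therefore holds for such data too. The constants depend on $p$ and $\bK_T$, and, as in the original theorem, no uniformity in these is claimed.

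\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

Below, $c$ and $C$ are positive constants that may change from line to line but never depend on $n$ or $\bX$.

\subsection{Proof of Theorem \ref{ineq}}

For symmetric $\bH$, let $h_1,\ldots,h_p$ be the eigenvalues of $\bK_T^{-1/2}\bH\bK_T^{-1/2}$, and use the norm $\|\bH\|=\max_i|h_i|$. The matrix $\bK_T+\bH$ is positive definite exactly when all $h_i>-1$, and then
\[
R(\bH)=e^{-\langle\bH,\bS\rangle/2}\prod_{i=1}^p(1+h_i)^{n/2}.
\]

\emph{The true graph.} If $\|\bH\|\leq n^{-1/2}$, then
\[
\Lambda R(\bH)\geq R(-\bH)R(\bH)=\prod_{i=1}^p(1-h_i^2)^{n/2}\geq\Big(1-\frac1n\Big)^{np/2}\geq2^{-p}.
\]
The ball in $L_{G_T}$ with center $\bK_T$ and radius $n^{-1/2}$ has volume $c\,n^{-d_{G_T}/2}$. It lies in the closed ball of radius $2^{-1/2}$, a compact subset of $P_{G_T}$ on which the prior density has a positive minimum. Restricting the integral in \eqref{post} to the smaller ball gives
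\begin{equation}\label{lower}
m_{G_T}\geq c\,\Lambda^{-1}n^{-d_{G_T}/2}.
\end{equation}

\emph{The competitor.} Whenever $\bK_T+\bH$ is positive definite, so is $\bK_T+\bH/2$, and
\begin{equation}\label{upper}
R(\bH)=R(\bH/2)^2\prod_{i=1}^p\Big(1-\frac{h_i^2}{(2+h_i)^2}\Big)^{n/2}
\leq\Lambda^2e^{-n\min(\|\bH\|,1)^2/18}.
\end{equation}
The equality holds because $(1+h)/(1+h/2)^2=1-h^2/(2+h)^2$. The inequality follows from $1-u\leq e^{-u}$ and from $|h|/(2+h)\geq\min(|h|,1)/3$ for $h>-1$.

If $G_s$ is underfitting, then $\bK_T$ is at positive distance from the subspace $L_{G_s}$. The prior has total mass one, so \eqref{upper} gives
\[
m_{G_s}\leq\Lambda^2e^{-cn}.
\]
If $G_s$ is overfitting, then the closed ball in $L_{G_s}$ with center $\bK_T$ and radius $1/2$ is a compact subset of $P_{G_s}$. The prior density is bounded on this ball, and the prior mass outside it is at most one. Thus \eqref{upper} gives
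\[
m_{G_s}\leq\Lambda^2\Big(C\int_{L_{G_s}}e^{-n\|\bH\|^2/18}\,d\bH+e^{-n/72}\Big)\leq C\Lambda^2n^{-d_{G_s}/2},
\]
where the last step rescales $\bH$ by $\sqrt n$. Dividing these two bounds by \eqref{lower} and using \eqref{post} proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{cons}}

Let $\mu_1,\ldots,\mu_p$ be the eigenvalues of $\bW=\bK_T^{1/2}\bS\bK_T^{1/2}/n$, and put
\[
Q=n\sum_{i=1}^p(\mu_i-1)^2=n\sum_{i,j=1}^p\big((\bW-\mathbf I)_{ij}\big)^2.
\]
The matrix $\bW$ is the average of $n$ independent copies of $yy^\top$ with $y\sim N_p(0,\mathbf I)$. It has mean $\mathbf I$, and its entries have variance $2/n$ on the diagonal and $1/n$ off it. Hence $E(Q)=p(p+1)$.

Suppose that $Q\leq n/4$. Then all $\mu_i\geq1/2$, so $\bS$ is positive definite. As a function of $\bK$, the likelihood is proportional to $\prod_i(\lambda_ie^{-\lambda_i})^{n/2}$, where the $\lambda_i>0$ are the eigenvalues of $\bK\bS/n$. This product is largest when all $\lambda_i=1$, and at $\bK=\bK_T$ the $\lambda_i$ are the $\mu_i$. Using $-\log\mu\leq1/\mu-1$, we obtain
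\[
\log\Lambda=\frac n2\sum_{i=1}^p(\mu_i-1-\log\mu_i)\leq\frac n2\sum_{i=1}^p\frac{(\mu_i-1)^2}{\mu_i}\leq Q.
\]

By Markov's inequality, the event $Q\leq(\log n)/12$ has probability at least $1-12p(p+1)/\log n$, which tends to one. On this event $Q\leq n/4$, so $\Lambda^3\leq n^{1/4}$. Theorem \ref{ineq} and \eqref{dim} then give
\[
\frac{p(G_s|\bX)}{p(G_T|\bX)}\leq Cn^{-1/4},
\]
which is less than one for large $n$. This proves the first assertion. Summing over the finitely many competitors proves the second. \hfill$\square$

\end{document}
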